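# How far restriction of the right hand side can go: a dichotomy for generalized semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Mitsos and Tsoukalas (J Glob Optim 61(1):1–17, 2015) treats generalized semi-infinite programs with compact host sets and continuous functions. It assumes that a closed relaxation has the same optimal value and that nearly optimal Slater points exist. It is shown that no algorithm can weaken this "and" to "or". A class of smooth programs with convex lower level, closed feasible set and unique minimizer is constructed, each satisfying one of the two assumptions, on which no Borel function of the data distinguishes optimal value 0 from optimal value 1. This excludes algorithms based on exact global solution of nonlinear or ordinary semi-infinite programs (SIP), even if nested limits are allowed. A dichotomy is then proved for every fixed constraint, with the objective and the upper-level host set varying. If the feasible set is σ-compact, there is a nonlinear restriction of the right hand side with which $O(\log(1/\varepsilon))$ exact SIP solutions furnish a certified $\varepsilon$-optimal feasible point or prove infeasibility. Otherwise no Borel method even decides feasibility. Finally, a sharp threshold is given for jointly convex data, and feasibility is shown to be $\Sigma^1_1$-complete for a family in closed form.

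**Keywords** GSIP · Slater point · Global optimization · Borel hierarchy · Impossibility

## 1 Introduction

A deterministic global solver is expected to return a feasible point together with a lower bound that certifies it. For semi-infinite programs (SIP), convergent lower bounds follow from discretization under compactness and continuity alone [1]. Given suitable Slater points, feasible points can be obtained by restricting the right hand side [2], by bisection on a target objective value [3], or by a combination of the two [4]. These algorithms call a global solver for nonlinear programs (NLP) as a black box.

In a generalized SIP (GSIP) the index set depends on the decision, and the feasible set need not be closed [5]. Mitsos and Tsoukalas [6] extended the restriction of the right hand side to GSIP under two assumptions. Their lower bound needs a closed relaxation to have the correct optimal value, and their upper bound needs nearly optimal Slater points. Harwood [7] showed that their rule for selecting discretization points in the lower bound must be changed, as is done in [8]. The two assumptions hold generically [9,10], but they can fail in simple models, including two stated in [6] (see Sect. 4). Reductions of GSIP to SIP by exact penalization [11,12] require regularity of the lower level instead.

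The closest negative results concern bilevel programs. Beck et al. [13] show that small lower-level infeasibility can cause large errors. Bolte et al. [14] represent lower semicontinuous functions with closed domain as value functions of smooth bilevel programs, and prove $\Sigma_2^p$-hardness for polynomial data. They also remark that minimization can destroy Borel measurability, a phenomenon well known for Borel data in stochastic control [15]. These results do not exclude a GSIP algorithm that solves its subproblems exactly and converges only in the limit.

The aim herein is to determine how far the guarantee sought in [6] can be extended. Every Borel function of the data is admitted as a method. This includes nested limits of algorithms, in the spirit of [16]. Compact host sets and continuous functions are assumed throughout. The results are as follows.

- No method approximates the optimal value of all smooth GSIPs that satisfy at least one of the two assumptions. This holds with closed feasible sets and unique minimizers, so the familiar non-closedness is not the cause (Theorem 1).
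- If any method handles a given constraint on all compact subsets of its host set, then so does a restriction of the right hand side, provided that the restriction may depend on the upper-level violation (Theorem 2). Finite termination here requires exact SIP solutions. With NLP solutions only, two nested limits give the optimal value.
- For jointly convex data on a given convex host set, a method exists if and only if that set has countably many extreme points (Theorem 3).
- Feasibility is $\Sigma^1_1$-complete for a smooth family in closed form with one integer parameter (Theorem 4).

The hard instances are degenerate, as genericity demands. The tools are classical results of descriptive set theory [17], collected in Appendix A. Theorem 1 adapts the argument that trees with no infinite branch and trees with exactly one cannot be separated by a Borel set. The negative half of Theorem 2 rests on Hurewicz's theorem and its known consequence for families of compact sets [18]. The use of smooth functions with prescribed zero sets follows [14].

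Section 2 contains the two main theorems. Section 3 treats convex data, Sect. 4 gives examples, and Sect. 5 concludes.

## 2 Bounding procedures and their limits

### 2.1 Definitions and assumptions

Consider

$$
f^*=\inf_{x\in X} f(x)\quad\text{s.t.}\quad g^U(x,y)\le 0\quad \forall y\in Y:\ g^L(x,y)\le 0, \tag{GSIP}
$$

with $X\subset\mathbb R^{n_x}$, $Y\subset\mathbb R^{n_y}$, scalar $g^U$, and $g^L$ having $n_g$ components. The feasible set is denoted by $F$, and $f^*=+\infty$ if $F=\emptyset$. The lower-level program is

$$
g^{U,*}(x)=\max\{g^U(x,y): y\in Y,\ g^L(x,y)\le0\}, \tag{LLP}
$$

with $\max\emptyset=-\infty$. The following assumption is always in force.

**Assumption 1** The sets $X,Y$ are nonempty and compact, and $f,g^U,g^L$ are continuous.

Then $g^{U,*}$ is upper semicontinuous. Hence the sets $O_n=\{x\in X: g^{U,*}(x)<1/n\}$ are open in $X$, and $F=\bigcap_n O_n$ is a $G_\delta$ set.

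The closed relaxation used in [6] is the ordinary SIP

$$
f^c=\min_{x\in X}f(x)\quad\text{s.t.}\quad \min\Big\{g^U(x,y),\,-\max_j g^L_j(x,y)\Big\}\le0\quad\forall y\in Y. \tag{REL}
$$

A point $x\in X$ is a *GSIP-Slater point* if there is a $\delta>0$ such that each $y\in Y$ satisfies $g^U(x,y)\le-\delta$ or $\max_j g^L_j(x,y)>\delta$. The other two assumptions of [6] are as follows, the latter being taken for every tolerance.

**Assumption 2** $f^*=f^c$.

**Assumption 3** Either $F=\emptyset$, or the infimum of $f$ over the GSIP-Slater points is $f^*$.

Two auxiliary functions are used. Let $\theta(t)=e^{-1/t}$ for $t>0$ and $\theta(t)=0$ otherwise, and let $\Theta(t)=\int_{-\infty}^t\theta(s)\,ds$. Both are $C^\infty$, nondecreasing, and zero exactly for $t\le0$. Moreover $\theta\le1$, each derivative of $\theta$ is bounded, and $\Theta$ is convex. For a set $E$ in a product space, $E_p$ denotes the section $\{z:(p,z)\in E\}$.

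### 2.2 Methods

For fixed dimensions, an instance is identified with its graph

$$
I=\{(x,y,f(x),g^U(x,y),g^L(x,y)): x\in X,\ y\in Y\}.
$$

This is a compact set, so the instances form a metric space under the Hausdorff distance. On fixed host sets, uniform convergence of the functions implies convergence of the instances.

**Definition 1** A *method* is a Borel map from instances to answers. An answer is an extended real number, a point, a sequence of numbers, or the symbol "no answer".

A Borel map defined on a subclass extends to a Borel map on all instances [17, Theorem 12.2]. Nothing is therefore lost by taking methods to be defined everywhere.

**Lemma 1** (a) The set of pairs $(I,x)$ such that $x$ is feasible for $I$ is Borel.

(b) For ordinary SIPs ($n_g=0$), the optimal value and the lexicographically smallest minimizer are methods.

*Proof* (a) A point $x$ is infeasible if and only if $x\notin X$, or for some $n$ the graph contains a point above $x$ with $g^U\ge1/n$ and $g^L\le0$. The first condition is open in $(I,x)$, and the second is closed for each $n$.

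(b) Let $S(I)=\{(f(x),x):x\in F\}$, a compact set. Fix a compact set $B$, and suppose that $I_k\to I$ and $(f_k(x_k),x_k)\in S(I_k)\cap B$. Along a subsequence these pairs converge to some $(t,x)\in B$. Cluster points of sequences taken from the graphs $I_k$ lie in $I$, so $x\in X$ and $t=f(x)$.

Each $y\in Y$ is a limit of points $y_k\in Y_k$, and for the same reason $g^U(x,y)=\lim_k g_k^U(x_k,y_k)\le0$. Thus $\{I:S(I)\cap B\neq\emptyset\}$ is closed. By (A6), the map $S$ and its lexicographic minimum are Borel. □

Part (b) includes NLPs, for which $Y$ is a singleton. It also includes bounded integer variables and, through max and min, finitely many constraints and disjunctions.

Now consider an algorithm in which each step either applies a Borel map to the instance and earlier results, or solves an NLP or SIP obtained in this way. Function evaluations, arithmetic and exact comparisons are Borel operations. By (A6), so is the assembly of subproblems such as those in [6]. Let the solver give the answer in Lemma 1(b). Then every iterate is a method, and so are limits of iterates, limits of such limits, and so on.

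This exact answer is also admissible for a solver with tolerances. An impossibility result for methods therefore applies to every such algorithm that is correct for all admissible solver answers.

### 2.3 Lower and upper bounds under one assumption

The lower bound of [6], corrected as in [7,8], is always valid and converges to $f^*$ under Assumption 2. The upper bound is always valid and converges to $f^*$ under Assumption 3. If exactly one assumption holds, one of the two limits is thus correct. It is shown next that no method can tell which.

Let $\mathcal P$ be the class of instances with

$$
X=[0,3],\qquad Y=[-1,1],\qquad f(x)=\Theta(x-1)/\Theta(1),\qquad g^U(x,y)=y,
$$

and a single lower-level constraint, such that

- $g^L$ is $C^\infty$, nonnegative, and convex in $y$;
- $F=[2,3]$, or $F=[2,3]\cup\{x^0\}$ for some $x^0\in[0,1]$;
- the set of GSIP-Slater points is $(2,3]$.

Every member has a closed feasible set and a unique minimizer. Since $g^L\ge0$, all of $X$ is feasible in (REL), so $f^c=0$. The infimum over the Slater points is $f(2)=1$.

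Hence $\mathcal P$ splits into two parts. In $\mathcal P_0$ the point $x^0$ exists, $f^*=0$, and Assumption 2 holds but Assumption 3 does not. In $\mathcal P_1$ we have $f^*=1$, and Assumption 3 holds but Assumption 2 does not.

**Theorem 1** *No method accomplishes any of the following on $\mathcal P$:*

*(a) approximating $f^*$ with error below $1/2$;*

*(b) returning an always valid lower bound that exceeds $f^*-1$ whenever Assumption 3 holds;*

*(c) returning an always valid upper bound that is below $f^*+1$ whenever Assumption 2 holds;*

*(d) returning a feasible point with $f(x)<f^*+1$ whenever Assumption 2 holds;*

*(e) deciding whether Assumption 2 holds, or whether Assumption 3 holds.*

The proof shows that each task would separate $\mathcal P_0$ from $\mathcal P_1$ at some fixed level of the Borel hierarchy. It then constructs a continuous curve in $\mathcal P$ along which separation requires a higher level.

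*Proof* **Reduction to separation.** In each case a successful method $M$ gives a Borel set $\mathcal B$ of instances with $\mathcal B\cap\mathcal P=\mathcal P_0$. For (a), (b) and (c), take $\{M<1/2\}$, $\{M\le0\}$ and $\{M<1\}$, respectively. For (d), take the instances for which $M$ returns a feasible point in $[0,1]$, and use Lemma 1(a). Case (e) is immediate.

By (A1), $\mathcal B$ belongs to some class $\boldsymbol\Sigma^0_\xi$, and there is a Borel set $A\subset[0,1]$ outside this class. It suffices to construct a continuous map $p\mapsto I_p$ from $[0,1]$ to $\mathcal P$ with

$$
I_p\in\mathcal P_0\iff p\in A. \tag{1}
$$

Then $A$ is a continuous preimage of $\mathcal B$, which is a contradiction.

**Lower-level feasible sets.** By (A2), there is a $G_\delta$ set $G\subset[0,1]^2$ such that $G_p$ is a singleton for $p\in A$ and is empty otherwise. Write

$$
([0,1]\times[0,2))\setminus G=\bigcup_{n\ge1}K_n
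$$

with $K_n$ compact, and put

$$
H=\big\{(p,x,y)\in[0,1]\times X\times Y:\ y\le\min\{0,2-x\}\big\}\ \cup\ \bigcup_{n\ge1}K_n\times[0,1/n].
$$

Each of these pieces is compact. A limit of points from pieces with $n\to\infty$ has $y=0$ and $x\le2$, so it lies in the first piece. Hence $H$ is compact.

The section of $H$ above $(p,x)$ is an interval $[-1,v(p,x)]$, where

$$
v(p,x)\ \begin{cases}>0,& x\in[0,2)\setminus G_p,\\ =0,& x\in G_p\cup\{2\},\\ <0,& x\in(2,3].\end{cases} \tag{2}
$$

**Defining function.** By (A7), there is a $C^\infty$ function $\rho\ge0$ with zero set $H$. Define $I_p$ by

$$
g^L_p(x,y)=\int_{-1}^y (y-s)\,\rho(p,x,s)\,ds .
$$

This function is $C^\infty$ in $(p,x,y)$, so $p\mapsto I_p$ is continuous. It is nonnegative on $X\times Y$, its second derivative in $y$ is $\rho\ge0$, and it vanishes exactly for $y\le v(p,x)$. Thus $g^{U,*}(x)=v(p,x)$, and (2) gives $F=G_p\cup[2,3]$.

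If $x\le2$, then $g^U=g^L_p=0$ at $y=0$, so $x$ is not a Slater point. If $x>2$, then $g^L_p(x,\cdot)$ has a positive minimum on $[v(p,x)/2,1]$, while $g^U\le v(p,x)/2<0$ on the rest of $Y$. So $x$ is a Slater point. Hence $I_p\in\mathcal P$, and (1) holds. □

In these instances the lower-level feasible set equals $\operatorname{argmin}_y g^L_p(x,y)$. They are therefore also pessimistic bilevel programs, in the constraint form of [19], with a convex follower.

Assumption 2 was introduced in [6] as a weakening of the closure formula of [9,10], which states that the feasible set of (REL) is the closure of $F$. The difference matters. By Theorem 1(d), Assumption 2 alone does not allow good feasible points to be found. The closure formula does, by the usual proof of Baire's theorem.

**Proposition 1** *For each $\varepsilon^f>0$ there is a method that returns a feasible point with $f(x)<f^*+\varepsilon^f$ whenever $F$ is nonempty and dense in the feasible set $R$ of (REL).*

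*Proof* Let $V_0=\{x\in X:f(x)<f^c+\varepsilon^f\}$, and write $B(c,r)$ for a closed ball. Suppose that $V_{n-1}$ is open in $X$ and meets $R$. Then it meets $F\subset O_n$. Hence there are a rational center $c_n$ and a rational radius $0<r_n\le1/n$ with

$$
B(c_n,r_n)\cap R\ne\emptyset,\qquad B(c_n,2r_n)\cap X\subset V_{n-1}\cap O_n .
$$

These conditions can be tested by one SIP and two NLPs. Take the first suitable pair in a fixed enumeration, and set $V_n=X\cap\operatorname{int}B(c_n,2r_n)$. This set again meets $R$.

The nonempty compact sets $B(c_n,2r_n)\cap X$ are nested, and their diameters tend to zero. Thus $c_n$ converges to a point of $V_0\cap\bigcap_nO_n=V_0\cap F$. Since $f^c\le f^*$, this point is as required. □

### 2.4 Nonlinear restriction of the right hand side

The restriction in [6] demands a fixed margin. Imposed for all $y\in Y$, it retains only Slater points. Here the margin is allowed to vanish with the upper-level violation.

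A *gauge* is a continuous nondecreasing function $\omega:\mathbb R\to[0,\infty)$ that is zero exactly on $(-\infty,0]$. For $\varepsilon>0$, let $F_\varepsilon$ be the set of $x\in X$ satisfying

$$
\Big[g^U(x,y)\le0\ \ \vee\ \ \exists j:\ g^L_j(x,y)\ge\varepsilon\,\omega\big(g^U(x,y)\big)\Big]\quad\forall y\in Y. \tag{3}
$$

With the lower-level violation $d=\max\{0,\max_jg_j^L\}$, this is the ordinary semi-infinite constraint $\varepsilon\,\omega(g^U)\le d$. The sets $F_\varepsilon$ are compact subsets of $F$ that grow as $\varepsilon$ decreases.

The gauge is *exhaustive* if $F=\bigcup_{\varepsilon>0}F_\varepsilon$. For every gauge this union contains all Slater points. The choice $\omega(t)=\max\{0,t\}$ corresponds to exact penalization [11,12].

The next lemma is the classical diagonal argument of du Bois-Reymond.

**Lemma 2** Let $\mu_n:(0,\infty)\to(0,\infty)$, $n\ge1$, be nondecreasing. Put

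$$
c_m=\min\{1,\mu_1(1/m),\dots,\mu_m(1/m)\},\qquad \omega(t)=\sum_{m\ge1}2^{-m}c_m\,\theta(t-1/m). \tag{4}
$$

Then $\omega$ is a $C^\infty$ gauge, and $c_n\,\omega(t)\le\mu_n(t)$ for all $n$ and all $t>0$.

*Proof* The series and its termwise derivatives converge uniformly. Every term is nondecreasing, and some term is positive exactly when $t>0$. So $\omega$ is a $C^\infty$ gauge.

The $m$th term is nonzero only if $t>1/m$. In that case, for $m\ge n$ we have $c_nc_m\le c_m\le\mu_n(1/m)\le\mu_n(t)$. For $m<n$ we have $c_nc_m\le c_n\le\mu_n(1/n)\le\mu_n(t)$. Summation gives the claim. □

### 2.5 Main algorithm and dichotomy

As in [3,4], the objective is bounded by a target $t$, which is updated by bisection. The subproblem maximizes the restriction parameter:

$$
\max_{x\in X,\ \varepsilon\in[0,1]}\varepsilon\quad\text{s.t.}\quad f(x)\le t,\qquad \varepsilon\,\omega(g^U(x,y))\le d(x,y)\quad\forall y\in Y. \tag{RES}
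$$

**Algorithm 1** Set $f^{LBD}=\min_Xf$. Solve (RES) for $t=\max_Xf$ to obtain $(\bar x,\bar\varepsilon)$.

**IF** $\bar\varepsilon=0$ **THEN** report infeasibility and **TERMINATE**, **ELSE** set $x^*=\bar x$ and $f^{UBD}=f(\bar x)$.

**WHILE** $f^{UBD}-f^{LBD}>\varepsilon^f$ **DO**

- Solve (RES) for $t=(f^{LBD}+f^{UBD})/2$ to obtain $(\bar x,\bar\varepsilon)$.
- **IF** $\bar\varepsilon>0$ **THEN** set $x^*=\bar x$ and $f^{UBD}=f(\bar x)$, **ELSE** set $f^{LBD}=t$.

**END**

A *subinstance* of (GSIP) is obtained by replacing $X$ with a nonempty compact subset $X'$. By (A7), this amounts to adding one smooth ordinary constraint.

**Theorem 2** *Fix $X,Y,g^U,g^L$ satisfying Assumption 1. Exactly one of the following holds.*

*(A) The set $F$ is σ-compact, and an exhaustive $C^\infty$ gauge exists. Use this gauge, and take any subinstance, any continuous objective and any $\varepsilon^f>0$. Let $\Delta=\max_{X'}f-\min_{X'}f$. Then Algorithm 1 terminates after at most*

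$$
1+\big\lceil\log_2\max\{1,\Delta/\varepsilon^f\}\big\rceil
$$

*exact solutions of (RES). It either proves infeasibility or returns a feasible $x^*$ with $f^{LBD}\le f^*\le f(x^*)\le f^{LBD}+\varepsilon^f$. Moreover, $f^*$ is obtained from the optimal values of discretized NLPs by two nested limits.*

*(B) The set $F$ is not σ-compact, and no gauge is exhaustive. No method decides feasibility of all subinstances, and none returns a feasible point for every feasible subinstance. For some affine objective, no method approximates $f^*$ with error below $1/2$ on all feasible subinstances.*

In case (A), the gauge is assembled from the margins on compact pieces of $F$. In case (B), a closed copy of the irrationals in $F$ is used to encode a non-Borel set in the host sets.

*Proof* **Construction of the gauge.** Let $F=\bigcup_nK_n$ with $K_n$ compact. For $t>0$ put

$$
\mu_n(t)=\min\Big(\{1\}\cup\{d(x,y):\ x\in K_n,\ y\in Y,\ g^U(x,y)\ge t\}\Big).
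$$

The pairs $(x,y)$ appearing here form a compact set. On it $d>0$, because $x$ is feasible and $g^U(x,y)>0$. Hence $\mu_n$ is positive, and it is nondecreasing by definition.

Take $\omega$ from Lemma 2. If $x\in K_n$ and $g^U(x,y)>0$, then

$$
c_n\,\omega(g^U(x,y))\le\mu_n(g^U(x,y))\le d(x,y).
$$

Thus $K_n\subset F_{c_n}$, so $\omega$ is exhaustive. It remains exhaustive for every subinstance.

**Termination.** For $t\ge\min_{X'}f$, the feasible set of (RES) is compact, and it is nonempty because $\varepsilon=0$ is allowed. By exhaustiveness, the optimal value is positive if and only if some $x\in F\cap X'$ has $f(x)\le t$. In that case $\bar x$ is such a point. All bounds in Algorithm 1 are therefore valid, and each pass through the loop at least halves the gap.

**Approximation by NLPs.** Fix a dense sequence in $Y$. Let $f_{n,k}$ be the minimum of $f$ on $X'$ subject to (3) with $\varepsilon=1/n$, imposed only at the first $k$ points of the sequence. The feasible sets of these NLPs are compact and decrease to $F_{1/n}\cap X'$. Hence $f_{n,k}$ increases to the minimum of $f$ on that set, which is $+\infty$ if the set is empty. Exhaustiveness gives $f^*=\lim_n\lim_kf_{n,k}$.

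**Impossibility.** Suppose that $F$ is not σ-compact. Since the sets $F_{1/n}$ are compact, no gauge is exhaustive. By (A3), there is a Cantor set $C'\subset X$ in which $C'\setminus F$ is countable and dense.

Choose $x^0\in C'\cap F$, another point $x^1\in C'$, and an affine $f$ with $f(x^0)=1$ and $f(x^1)=-1$. Let $C$ be a clopen neighborhood of $x^1$ in $C'$ on which $f\le0$, and pick $x^2\in C\setminus F$.

By (A4), $C\cap F$ is homeomorphic to the irrationals. By (A2), there is a relatively closed set $E\subset[0,1]\times(C\cap F)$ whose projection $A\subset[0,1]$ is not Borel. Let $\bar E$ be its closure in $[0,1]\times C$, and define

$$
X_p=(\bar E)_p\cup\{x^2\}.
$$

Since $E$ is relatively closed, $X_p\cap F=E_p$. The subinstance $I_p$ with host set $X_p$ is thus feasible if and only if $p\in A$.

The graphs $I_p$ are the sections of one compact set, so $p\mapsto I_p$ is Borel by (A6). A method deciding feasibility would therefore make $A$ Borel. By Lemma 1(a), so would a method returning feasible points.

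Finally, use the host sets $X_p\cup\{x^0\}$. These subinstances are feasible and again depend on $p$ in a Borel way. Their optimal value is at most $0$ for $p\in A$ and equals $1$ otherwise. An approximation with error below $1/2$ would once more make $A$ Borel. □

The dichotomy extends from one constraint to classes of constraints.

**Corollary 1** *Let $\mathcal C$ be a class of instances of fixed dimensions on which some method decides feasibility.*

*(a) Suppose that $Y$ is fixed and that $\mathcal C$ consists of all instances whose sections $(g^U(x,\cdot),g^L(x,\cdot))$, $x\in X$, lie in a given σ-compact set $\mathcal G\subset C(Y,\mathbb R^{1+n_g})$. Then a single gauge is exhaustive for all of $\mathcal C$.*

*(b) Suppose that $\mathcal C$ is a Borel subset of the space of compact sets and contains all subinstances of its members. Then some method returns, for each member, the coefficients $c_m$ of an exhaustive gauge of the form (4).*

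*Proof* In both cases $\mathcal C$ contains all subinstances of its members. Every member therefore satisfies alternative (A), because the feasibility argument in (B) does not depend on the objective.

(a) Write $\mathcal G=\bigcup_n\mathcal G_n$ with $\mathcal G_n$ nonempty and compact. By (A4), $\mathcal G_n$ is a continuous image of a Cantor set in $\mathbb R^{n_x}$. It is thus the set of sections of one member of $\mathcal C$. Let $\omega_n$ be exhaustive for that member.

Lemma 2 gives a gauge $\omega$ with $c_n\omega\le\omega_n$ for all $n$. Membership of $x$ in $F$ and in $F_\varepsilon$ depends only on the section at $x$. Hence $\omega$ is exhaustive throughout $\mathcal C$.

(b) By Lemma 1(a) and (A5), the feasible set of $I\in\mathcal C$ can be written as $\bigcup_nK_n(I)$, with Borel maps $K_n$ into the compact sets. Each number $\mu_n(1/m)$ in the proof of Theorem 2 is then a Borel function of $I$ by (A6). So is each $c_m$. □

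It is not enough that each member of a class has its own gauge. Every member of $\mathcal P$ has a compact feasible set and so satisfies (A). By Theorem 1, no method can find the gauges.

## 3 Convex data

Theorem 1 shows that convexity in $y$ does not remove the obstruction. Call the data *jointly convex* if $X$ and $Y$ are convex, and $-g^U$ and all $g_j^L$ are convex in $(x,y)$. For such data the answer depends on the shape of $X$. A method exists on every box, but none exists on a disc.

**Theorem 3** *Let $X$ be nonempty, compact and convex.*

*(a) If $X$ has at most countably many extreme points, there is a countable set $D\subset X$ such that $f^*=\inf\{f(x):x\in D\cap F\}$ for all jointly convex data satisfying Assumption 1. Solving (LLP) at the points of $D$ in turn thus gives upper bounds converging to $f^*$.*

*(b) Otherwise, no method approximates $f^*$ with error below $1/2$ for all jointly convex data on $X$. This remains true with $Y=[0,1]$, $g^U=y$, a fixed affine objective, one $C^\infty$ lower-level constraint, and feasible sets of one or two points.*

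*Proof* (a) The set $X\setminus F$ is convex, being the projection of $\{g^U>0,\ g^L\le0\}$. Let $D$ consist of the convex combinations of extreme points with rational weights.

Any $x\in F$ is a convex combination of finitely many extreme points. Repeated barycentric subdivision of the simplex of weights expresses $x$ as a convex combination of points of $D$ arbitrarily close to $x$. These points cannot all be infeasible. So $D\cap F$ is dense in $F$, and the claim follows by continuity of $f$.

(b) The non-extreme points form the σ-compact set $\bigcup_n\{(a+b)/2:a,b\in X,\ \|a-b\|\ge1/n\}$. The extreme points thus form an uncountable $G_\delta$ set, which contains a Cantor set by (A4). As in the proof of Theorem 2, choose an extreme point $x^0$, a Cantor set $C$ of extreme points, and an affine $f$ with $f(x^0)=1$ and $f\le0$ on $C$.

Suppose that a method $M$ succeeds. By (A1), there is a Borel set $A\subset[0,1]$ that is not a continuous preimage of $\{M<1/2\}$. By (A2) and (A4), there is a $G_\delta$ set $G\subset[0,1]\times C$ such that $G_p$ is a singleton for $p\in A$ and is empty otherwise. Write

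$$
\{(p,x)\in[0,1]\times X:\ x\notin G_p\cup\{x^0\}\}=\bigcup_nK_n
$$

with $K_n$ compact. As before, the set

$$
H=([0,1]\times X\times\{0\})\cup\bigcup_nK_n\times[0,1/n]
$$

is compact.

Write $z=(x,y)$, and let $(u_i)$ be dense in the unit sphere of $\mathbb R^{n_x+1}$. The functions

$$
h_{ik}(p)=\max\{u_i^Tz-k|p-q|:\ (q,z)\in H\}
$$

are continuous. They are uniformly bounded because every $H_p$ is nonempty. By compactness, $h_{ik}(p)$ decreases to $\max_{z\in H_p}u_i^Tz$ as $k\to\infty$. Consequently

$$
g^L_p(z)=\sum_{i,k\ge1}2^{-i-k}\,\Theta\big(u_i^Tz-h_{ik}(p)\big)
$$

is continuous in $(p,z)$. As a function of $z$ it is nonnegative, convex and $C^\infty$, and its zero set is $\operatorname{conv}H_p$.

If $x\notin G_p\cup\{x^0\}$, then $H_p$ contains a point $(x,y)$ with $y>0$, so $x$ is infeasible. If $x\in G_p\cup\{x^0\}$, then $x$ is extreme. A convex combination of points of $H_p$ that lies above $x$ can then involve only points above $x$, and the only such point is $(x,0)$. So $x$ is feasible.

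Thus $F=G_p\cup\{x^0\}$. We have $f^*\le0$ for $p\in A$ and $f^*=1$ otherwise. This makes $A$ a continuous preimage of $\{M<1/2\}$, a contradiction. □

## 4 Examples

The first two examples are taken from [6]. Each violates one of the two assumptions, and each is covered by an elementary gauge.

**Example 1** (test problem 8 of [6]) Let $X=[-1,1]^2$, $Y=[-1,1]$, $g^U=-yx_2$ and $g^L=x_1-y^2$. The points $y=\pm1$ are always lower-level feasible, so $F=\{x\in X:x_2=0\}$. On this set $g^U$ vanishes identically. There are no Slater points, and Assumption 3 fails. Nevertheless $F_1=F$ for every gauge.

**Example 2** (Example 1 of [6]) Let $X=[-1,1]$, $Y=[0,1]$, $f=x$, $g^U=y-x$ and $g^L=y$. Then $F=[0,1]$ and $f^*=0$. Since $g^L\ge0$, we have $f^c=-1$. So Assumption 2 fails, contrary to what is stated in [6]. The gauge $\max\{0,t\}$ gives $F_1=F$.

**Example 3** Let $Y$ be a box, and let $g^U(x,\cdot)$ and $g^L(x,\cdot)$ be real analytic near $Y$ for each $x$. For $x\in F$, the function $\max\{0,g^U(x,\cdot)\}$ vanishes wherever $d(x,\cdot)$ does. The Łojasiewicz inequality for continuous subanalytic functions [20] then gives

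$$
\max\{0,g^U(x,y)\}^N\le L\,d(x,y)\quad\forall y\in Y,
$$

with a positive integer $N$ and a constant $L$ depending on $x$. Since $\theta(t)\le N!\,t^N$ for $t>0$, the gauge $\theta$ is exhaustive for all such programs.

**Example 4** Let $X=Y=[0,1]$, $g^U=y$ and

$$
g^L(x,y)=e^{-1/y}\big[\sin^2(\pi/y)+\sin^2(\pi x/y)\big],\qquad g^L(x,0)=0 .
$$

This function is $C^\infty$. A point $y>0$ is lower-level feasible exactly when $y=1/q$ for a positive integer $q$ with $qx\in\mathbb Z$. Hence $F$ is the set of irrationals in $[0,1]$. By Baire's theorem it is not σ-compact, so alternative (B) holds.

The closure formula holds for this program, and Proposition 1 applies to it. This shows that the variation of the host set is essential in (B).

Theorems 1–3 concern uncountable classes. The obstruction persists for programs with a finite description.

**Theorem 4** *There are an integer $N\ge3$ and a polynomial $Q$ with integer coefficients with the following property. For $k\in\mathbb N$, consider (GSIP) with $X=[0,1]$, $y=(w,s,t)\in Y=[0,1]^{N+2}$, $g^U=t$ and*

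$$
g^L=e^{-1/t}\Big[Q(k,w/t)^2+\sum_{i=1}^N\sin^2(\pi w_i/t)+\big(w_3x-(1-s)w_1-sw_2\big)^2\Big], \tag{5}
$$

*extended by zero at $t=0$. These functions are $C^\infty$, and the set of $k$ for which the program is feasible is $\Sigma^1_1$-complete.*

The proof is in Appendix B. It follows that any sentence of first-order arithmetic can be translated effectively into a value of $k$ for which the program is feasible if and only if the sentence is true [21]. In contrast, infeasibility of an ordinary SIP with computable functions on rational boxes can always be confirmed by a finite computation.

## 5 Conclusions

Each of the two assumptions of [6] yields one convergent bound, but their disjunction does not suffice for any Borel method. Beyond these assumptions, a nonlinear restriction of the right hand side is as general as any method can be. It handles a constraint on all compact host subsets whenever some method does, and this happens exactly when the feasible set is σ-compact.

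The positive half of this result is not a practical algorithm. The gauge must be supplied, and finite termination requires an exact test of whether the optimal value of an SIP is zero. It is left open for which constraints in alternative (A) a single limit of NLP solutions suffices.

## Appendix A: Results used from the literature

Let $\mathcal N$ denote the irrationals in $[0,1]$. A Cantor set is any homeomorphic copy of the middle-thirds set. Statements (A1)–(A6) are standard, see [17].

**(A1)** Every Borel subset of a metric space lies in an additive Borel class $\boldsymbol\Sigma^0_\xi$ for some countable ordinal $\xi$. These classes are preserved by continuous preimages. For each $\xi$, some Borel subset of $[0,1]$ lies outside $\boldsymbol\Sigma^0_\xi$ [17, Sect. 22].

**(A2)** (Lusin, Souslin) Every Borel subset of $[0,1]$ is the one-to-one projection of a closed subset of $[0,1]\times\mathcal N$. Some closed subset of $[0,1]\times\mathcal N$ has a non-Borel projection [17, Sects. 13, 14]. Note that a relatively closed subset of a $G_\delta$ set is $G_\delta$.

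**(A3)** (Hurewicz) If a Borel subset $F$ of a compact metric space is not σ-compact, then the space contains a Cantor set $C$ such that $C\setminus F$ is countable and dense in $C$ [17, Theorem 21.18].

**(A4)** Every uncountable $G_\delta$ subset of $\mathbb R^n$ contains a Cantor set. Removing a countable dense subset from a Cantor set leaves a $G_\delta$ set homeomorphic to $\mathcal N$. Every nonempty compact metric space is a continuous image of a Cantor set [17, Sects. 4, 6, 7].

**(A5)** (Arsenin, Kunugui, Saint Raymond) Let $Z$ be a Borel subset of a Polish space, and let $E\subset Z\times\mathbb R^n$ be Borel with σ-compact sections. Then there are Borel maps $K_m$ from $Z$ to the compact subsets of $\mathbb R^n$ with $E_z=\bigcup_mK_m(z)$ [17, Theorem 35.46].

**(A6)** The Borel σ-algebra on the compact subsets of $\mathbb R^n$ is generated by the sets $\{K:K\cap B\ne\emptyset\}$ with $B$ compact [17, Sects. 11, 12]. In particular, $p\mapsto E_p$ is Borel when $E$ is compact. Finite unions, intersections and products are Borel operations on compact sets, as are images under a fixed continuous map. The lexicographic minimum is Borel, since it is obtained by successively minimizing a coordinate and intersecting with a hyperplane.

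**(A7)** (Whitney) Every closed subset of $\mathbb R^n$ is the zero set of a nonnegative $C^\infty$ function; see [14, Theorem A.1].

## Appendix B: Proof of Theorem 4

Let $S\subset\mathbb N=\{0,1,\dots\}$ be $\Sigma^1_1$-complete. Kleene's normal form [21, Chap. 16] gives a decidable set $W$ of pairs $(k,\sigma)$, where $\sigma$ is a nonempty finite sequence of positive integers, with the following property. A number $k$ is in $S$ if and only if some infinite sequence of positive integers has no initial segment $\sigma$ with $(k,\sigma)\in W$.

Continued fractions identify these infinite sequences with $\mathcal N$. The sequences beginning with $\sigma$ correspond to the irrationals in a closed interval $J_\sigma$, whose rational endpoints are computable from $\sigma$.

Let $T$ be the set of $(k,a,b,c)\in\mathbb N^4$ with $c\ge1$ such that either $a=b$, or $[a/c,b/c]=J_\sigma$ for some $(k,\sigma)\in W$. The degenerate intervals cover all rationals in $[0,1]$. Hence

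$$
k\in S\iff [0,1]\not\subset U_k,\qquad\text{where } U_k=\bigcup_{(k,a,b,c)\in T}[a/c,b/c]. \tag{6}
$$

The set $T$ is recursively enumerable. By the Davis–Putnam–Robinson–Matiyasevich theorem [22], there is an integer polynomial $Q$ such that, for $k,u_1,u_2,u_3\in\mathbb N$,

$$
(k,u_1,u_2,u_3)\in T\iff\exists\,u_4,\dots,u_N\in\mathbb N:\ Q(k,u)=0 .
$$

Use this $Q$ in (5). The sine terms enforce integrality, as in [23]. Every derivative of the bracket grows at most like a power of $1/t$, so $g^L$ is $C^\infty$.

A point $x$ is infeasible if and only if the bracket vanishes for some $y\in Y$ with $t>0$. With $u=w/t$, this means

$$
u\in\mathbb N^N,\qquad Q(k,u)=0,\qquad x=\big((1-s)u_1+su_2\big)/u_3 .
$$

Here $u_3\ge1$ by the definition of $T$. Every $u\in\mathbb N^N$ can be written as $w/t$ with $w\in[0,1]^N$, by taking $t=1/(1+\max_iu_i)$. Therefore $F=[0,1]\setminus U_k$. By (6), the program is feasible if and only if $k\in S$. □
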